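\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rk}{\operatorname{rk}}

\title{Sharp Approximation Thresholds for Constrained\\Randomized Assortments with Balanced Market Share}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller randomizes over assortments of $n$ products subject to balanced market share: each product that sells must sell at least an $\alpha$ fraction as much as the best seller. Under the multinomial-logit (MNL) model with a size limit on each display, the problem has an FPTAS. We determine its approximability, including the leading constant, in two general settings. Fix $\alpha$ and put $\kappa=1+\ln(1/\alpha)$. First, let the allowed displays form any downward-closed family, accessed through an exact assortment oracle. The best ratio attainable with polynomially many queries is $(1+o(1))(\ln n)/\kappa$. The algorithm works for every substitutable choice model, and the lower bound holds unconditionally under MNL. Second, keep MNL and the size limit, and add $m$ resource constraints on expected sales, as in the fluid model of network revenue management. Unless $\mathrm P=\mathrm{NP}$, the best deterministic polynomial-time ratio is $(1+o(1))(\ln\ln m)/\kappa$. Hardness holds with identical revenues, identical preference weights, and $0/1$ resource consumption. We also give a $2$-approximation under MNL for any matroid display constraint without resources. All the algorithms satisfy balance and the other constraints exactly.
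\end{abstract}

\section{Introduction}\label{sec:intro}

In assortment optimization, a seller with products $N=[n]$ and revenues $r_i>0$ decides which subset to show to a customer. A customer who sees $S$ buys product $i\in S$ with probability $\phi_i(S)$. The multinomial-logit (MNL) model gives each product a weight $v_i>0$ and sets
\[
 \phi_i(S)=\frac{v_i}{1+\sum_{j\in S}v_j}.
\]
A policy draws the assortment from a distribution $q$. It has expected sales $x=\sum_Sq_S\phi(S)$ and expected revenue $r\cdot x$.

El Housni, Feng, and Topaloglu~\cite{EFT} proposed to limit inequality among products through \emph{balanced market share}: for a parameter $\alpha\in(0,1]$,
\[
 x_i=0\quad\text{or}\quad x_i\ge\alpha\max_jx_j\qquad(i\in N).\tag{BMS}
\]
They solved the static MNL problem in polynomial time. They also proved a transfer theorem for constraints on the catalog of products that are ever offered: an approximation oracle for ordinary assortment optimization gives the same guarantee under BMS. They left open constraints that apply to each realized display.

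Deng, Li, and Liu~\cite{DLL} settled the case in which each display contains at most $K$ products. That problem is NP-hard and has a fully polynomial-time approximation scheme (FPTAS). They asked how their approach extends beyond the uniform matroid. In all of these results, balance costs essentially nothing in approximability. We ask whether this is a general property of BMS, and if it is not, how much balance costs.

We study two kinds of constraint. A \emph{display constraint} requires each realized assortment to belong to a downward-closed family $\cF$. \emph{Resource constraints} $Cx\le b$, with $C\ge0$, bound the expected consumption of shared inventories. Without BMS, both are handled exactly by linear programming once ordinary assortment optimization over $\cF$ can be solved. Any loss is therefore due to balance. Throughout,
\[
 \kappa=1+\ln(1/\alpha),
\]
and a $\rho$-approximation always returns a feasible policy and earns at least $1/\rho$ of the optimal revenue in expectation.

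Our first theorem shows that the transfer theorem fails for display constraints by a logarithmic factor, even when the oracle is exact.

\begin{theorem}[Query lower bound for display constraints]\label{thm:oracle}
Fix a rational $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. There is $c>0$ such that no randomized algorithm making at most $\exp(n^c)$ calls to an exact assortment oracle for $\cF$ is a $(1-\varepsilon)(\ln n)/\kappa$-approximation for all sufficiently large $n$. This holds under MNL and without resources. It remains true if the algorithm may also query the oracle with other MNL weights and test membership in $\cF$.
\end{theorem}

Resource constraints make the problem hard to approximate even in the setting of~\cite{DLL}.

\begin{theorem}[NP-hardness for resource constraints]\label{thm:hard}
Fix a rational $\alpha\in(0,1]$, $\varepsilon\in(0,1)$, and a display limit $K\ge1$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm is a $(1-\varepsilon)(\ln\ln m)/\kappa$-approximation on MNL instances with $m$ resources for all sufficiently large $m$. This holds even when $r_i=v_i=1$ for all $i$ and $C$ is a $0/1$ matrix.
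\end{theorem}

Both bounds are attained, and matroid display constraints admit a constant ratio.

\begin{theorem}[Algorithms]\label{thm:alg}
There are deterministic polynomial-time algorithms with the following ratios, where $\alpha$ is part of the input. Each returns an exactly feasible rational policy supported on at most $n+1$ assortments.
\begin{enumerate}[label=(\alph*)]
\item For any substitutable choice model, any downward-closed $\cF$ with an exact assortment oracle, and any resources, the ratio is $3+(\ln n)/\kappa$.
\item Under MNL, suppose that the convex hull of $\cF$ is given by packing inequalities, and that each product occurs in at most $\Delta$ of these inequalities and the resource constraints. The ratio is
\[
 14+\frac{\ln\lceil\log_2(4\Delta+4)\rceil}{\kappa}=\frac{\ln\ln(\Delta+3)}{\kappa}+O(1).
\]
\item Under MNL, if $\cF$ is a matroid given by an independence oracle and there are no resources, the ratio is $2$.
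\end{enumerate}
\end{theorem}

With a display limit and $m$ resources, $\Delta\le m+1$. For every fixed $\alpha$, the thresholds are therefore
\[
 (1+o(1))\frac{\ln n}{1+\ln(1/\alpha)}
 \qquad\text{and}\qquad
 (1+o(1))\frac{\ln\ln m}{1+\ln(1/\alpha)}
\]
in the oracle and network settings, respectively.

The algorithms use the fact that BMS is invariant under scaling. A balanced vector that exceeds its capacities by a constant factor can be scaled down at a constant loss. Randomized rounding thus handles all coordinates of a linear programming solution that are smaller than a guessed scale by a factor of order $\log\Delta$. The other coordinates span about $\ln\ln\Delta$ units on a logarithmic axis, and a single balanced vector captures $\kappa$ of these units.

The same freedom to rescale is the main obstacle to the lower bounds. A gap at one scale can disappear when the seller offers more products at a lower common sales level. Both constructions therefore have many levels of products. In a good instance, one balanced vector earns the revenue of every level. In a bad instance, different levels can earn their revenue only at different scales. For Theorem~\ref{thm:oracle}, we hide a few overlapping displays among exponentially many random ones. For Theorem~\ref{thm:hard}, we encode Label Cover by resources that each contain only slightly more products than there are levels. Keeping the resources this small gives the sharp constant.

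Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} specifies the input models. Section~\ref{sec:sales} records the facts we need about attainable sales. Sections~\ref{sec:oracle}, \ref{sec:hard}, and~\ref{sec:alg} prove the three theorems in order, and Section~\ref{sec:conclusion} lists the remaining questions.

\section{Related work}\label{sec:related}

The closest papers are~\cite{EFT} and~\cite{DLL}. Besides the results above, the former gives an FPTAS for a fluid problem in which each product has its own inventory. Our resources may be shared, as in the choice-based linear program for network revenue management~\cite{LiuVanRyzin}. We know of no earlier approximation guarantee or superconstant lower bound for BMS with general shared resources or general display families. Other notions of fairness in assortment planning constrain pairwise differences in outcomes~\cite{CGS} or impose absolute market-share thresholds on the selected product classes~\cite{ZRT}. Absolute thresholds lack the scale invariance on which our algorithms rely.

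Several techniques are borrowed. Lemma~\ref{lem:tilt} is the denominator tilt of~\cite{DLL}. Integrating over a threshold to obtain a logarithmic guarantee is familiar from pricing and revenue-ordered assortments~\cite{BerbegliaJoret}. Our rounding combines alteration for column-sparse packing~\cite{BKNS} with pessimistic estimators~\cite{Raghavan}. The matroid algorithm is in the spirit of rounding demands with an additive excess of capacity~\cite{CMS}.

Constructions with many scales appear in the hardness of unique coverage and envy-free pricing~\cite{DFHS}. Composing Label Cover with a set system and decoding short lists follows the approach used for set cover~\cite{Feige}, and our set system is a standard almost pairwise independent family in the style of~\cite{AGHP}. Exponential lower bounds against optimization queries are known for demand oracles~\cite{BDO}. Ours uses the $\varepsilon$-net argument~\cite{HausslerWelzl} and Rademacher symmetrization~\cite{BLM}. What is new is the pair of thresholds and the two constructions that match the algorithms up to the leading constant.

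\section{Model and optimization problem}\label{sec:model}

Let $\cF\subseteq2^N$ be nonempty and closed under taking subsets. A choice model assigns to each $S$ a vector $\phi(S)\ge0$ that is supported on $S$ and has sum at most one. It is \emph{substitutable} if $\phi_i(S)\ge\phi_i(S')$ whenever $i\in S\subseteq S'$. MNL and all other random-utility models have this property. Resources are described by a matrix $C\ge0$ and a vector $b>0$. Define
\[
 P=\conv\{\one_S:S\in\cF\},\qquad
 X=\conv\{\phi(S):S\in\cF\},\qquad
 Q=\{x\in X:Cx\le b\}.
\]
Call a nonnegative vector \emph{balanced} if it satisfies (BMS). The problem is to find a policy attaining
\[
 \OPT=\max\{r\cdot x:x\in Q,\ x\text{ balanced}\}.
\]
Thus display constraints hold for every realization, whereas resource constraints and balance hold in expectation.

All numerical data are rational and encoded in binary. In the \emph{oracle model}, $\phi(S)$ can be evaluated and has bit length bounded by a known polynomial in the input length. An exact assortment oracle takes a rational vector $c\ge0$ and returns some $S\in\cF$ maximizing $c\cdot\phi(S)$. An algorithm must work however the oracle breaks ties.

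In the \emph{explicit model} of Theorem~\ref{thm:alg}(b), choice is MNL and the input contains a matrix $D\ge0$ with
\[
 P=\{z\in[0,1]^n:Dz\le\one\}.
\]
Examples are cardinality limits, category limits, and bipartite matchings. The parameter $\Delta$ is the largest number of rows of $C$ and $D$ together in which one product has a nonzero entry. In the explicit and matroid models, the assortment oracle can be implemented in polynomial time, since it maximizes a linear-fractional function over $P$.

\section{The attainable-sales polytope}\label{sec:sales}

Under MNL, sales are determined by a point of $P$. The proof in~\cite{DLL} applies to any family.

\begin{lemma}[Denominator tilt]\label{lem:tilt}
Under MNL, $X$ consists of the vectors $x=w/(1+\sum_iw_i)$ with $w_i=v_iz_i$ and $z\in P$. In particular, $x$ is balanced exactly when $w$ is, and its revenue is $F(w):=r\cdot w/(1+\sum_iw_i)$.
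\end{lemma}

\begin{proof}
Write $v(S)=\sum_{i\in S}v_i$. Given a policy $q$ with sales $x$, let $x_0=1-\sum_ix_i$. The numbers $p_S=q_S/(x_0(1+v(S)))$ form a distribution on $\cF$ with marginals $z_i=x_i/(v_ix_0)$. Conversely, if $p$ has marginals $z$, then $q_S=p_S(1+v(S))/(1+\sum_iv_iz_i)$ is a policy with the stated sales.
\end{proof}

In the explicit model, again with $x_0=1-\sum_ix_i$, this gives
\begin{equation}\label{eq:explicit}
 X=\Bigl\{x\ge0:\ x_i\le v_ix_0\text{ for all }i,\quad
 \sum_iD_{ki}x_i/v_i\le x_0\text{ for all }k\Bigr\}.
\end{equation}

\begin{lemma}[Optimization and implementation]\label{lem:poly}
For a substitutable model, $0\le y\le x\in Q$ implies $y\in Q$. Given an exact oracle, one can in polynomial time optimize a linear function over $Q$ subject to further explicit linear constraints, and implement any rational $x\in Q$ by a rational policy on at most $n+1$ assortments.
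\end{lemma}

\begin{proof}
For $c\in\mathbb R^n$ with positive part $c^+$, let $S\in\cF$ maximize $c^+\cdot\phi(S)$, and put $S'=\{i\in S:c_i>0\}$. Whenever $0\le y\le x\in X$, substitutability gives
\[
 c\cdot\phi(S')\ge c^+\cdot\phi(S)\ge c^+\cdot x\ge c\cdot y.
\]
No hyperplane separates $y$ from $X$, so $y\in X$. The first claim follows because $C\ge0$. Taking $y=x$ shows that one oracle call optimizes any linear function over $X$.

The equivalence of optimization and separation~\cite[Chapter~6]{GLS} now gives the claimed optimization. It also expresses any rational point of $X$ as a convex combination of at most $n+1$ vertices, and finds for each vertex an objective that it uniquely maximizes. Optimizing that objective recovers an assortment for the vertex.
\end{proof}

\section{Display constraints force a logarithmic loss}\label{sec:oracle}

We construct two random families $\cF_0\subseteq\cF_1$ on the same products. We bound their optimal revenues and then show that oracle queries rarely distinguish them.

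\subsection{Two families of displays}

Fix a small rational $\eta\in(0,1/4)$ and let $n_0\to\infty$. Put
\[
 \lambda=1+\eta,\qquad d=\lceil n_0^{\eta}\rceil,\qquad
 L=\Bigl\lfloor\frac{(1-2\eta)\ln n_0}{\ln\lambda}\Bigr\rfloor,\qquad
 M=\lfloor e^{\sqrt d}\rfloor-1.
\]
There are $L$ levels $N_1,\dots,N_L$ of $n_0$ products each, so $n=Ln_0$. With $\nu=n^{-3}$, set
\[
 v_i=\nu\lambda^j,\qquad r_i=\lambda^{-j}\qquad(i\in N_j).
\]
Then $\sum_iv_i\le1/n$. By Lemma~\ref{lem:tilt}, the revenue of $z\in P$ lies between $\nu\|z\|_1/(1+1/n)$ and $\nu\|z\|_1$. BMS requires the numbers $\lambda^jz_i$, taken over all $j$ and $i\in N_j$, to form a balanced vector.

A \emph{random set} contains each product independently with probability $\delta=d/n_0$. Draw independent random sets $S_1,\dots,S_M$, and let $\cF_0$ consist of all their subsets.

For each level $j$, let $k_j=\lfloor\lambda^j\rfloor$, and draw further independent random sets $G_{j,1},\dots,G_{j,k_j}$ within $N_j$. Define the \emph{planted sets}
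\[
 T_\theta=\bigcup_{j=1}^LG_{j,\lceil\theta k_j\rceil}\qquad(0<\theta\le1).
\]
As $\theta$ varies, at most $\sum_jk_j\le n$ index tuples occur. Each planted set, taken alone, is a random set independent of $S_1,\dots,S_M$. Let $\cF_1$ consist of $\cF_0$ and all subsets of planted sets. Write $\OPT_0$ and $\OPT_1$ for the two optima.

\begin{lemma}[Planted value]\label{lem:planted}
$\E\,\OPT_1\ge(1-o(1))\nu dL$.
\end{lemma}

\begin{proof}
For uniform $\theta$, each product in $A_j=\bigcup_kG_{j,k}$ belongs to $T_\theta$ with probability at least $1/k_j\ge\lambda^{-j}$. By downward closure, the vector $z$ equal to $\lambda^{-j}$ on each $A_j$ and zero elsewhere lies in the polytope of $\cF_1$. It gives all active products equal sales. Since $k_j\delta\le2n_0^{-\eta}$,
\[
 \E|A_j|=n_0\bigl(1-(1-\delta)^{k_j}\bigr)\ge(1-2n_0^{-\eta})dk_j.
\]
Finally, $\sum_jk_j\lambda^{-j}\ge L-1/\eta$.
\end{proof}

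\subsection{A bound for all scales}

In $\cF_0$, any mixture of the sets $S_a$ has nearly the same distribution of marginals on every level. Balance makes the levels use different parts of this distribution, and so their total contribution is bounded independently of $L$.

\begin{lemma}[Unplanted value]\label{lem:unplanted}
$\E\,\OPT_0\le\nu d\,\bigl(\kappa/\ln\lambda+3+o(1)\bigr)$.
\end{lemma}

\begin{proof}
Let $f$ be the continuous function that vanishes on $[0,1/\lambda]$, is linear on $[1/\lambda,1]$, and equals $\min\{y,\lambda/\alpha\}$ for $y\ge1$. For $k\in\mathbb Z$, put $f_k(y)=\lambda^kf(y/\lambda^k)$. Each $f_k$ is nondecreasing and $(\lambda/\eta)$-Lipschitz, and it is the identity on $[\lambda^k,\lambda^{k+1}/\alpha]$.

For $y>0$, write $t_k=\lambda^{k+1}/(\alpha y)$. Then $f_k(y)\le y\min\{1,t_k\}$, and $f_k(y)=0$ unless $t_k<\lambda^2/\alpha$. Comparing the $k$th term with an integral over $[t_k,\lambda t_k]$ gives
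\begin{equation}\label{eq:windows}
 \sum_{k\in\mathbb Z}f_k(y)\le\frac{y}{\ln\lambda}\int_0^{\lambda^3/\alpha}\min\{1,t\}\frac{dt}{t}
 =y\Bigl(\frac{\kappa}{\ln\lambda}+3\Bigr).
\end{equation}

Let $p$ range over the vectors in $\mathbb R_+^M$ with sum at most one, and put $Z_i(p)=\sum_ap_a\one[i\in S_a]$. For fixed $p$, these variables are independent and identically distributed over all $i\in N$, with mean at most $\delta$. Define the deterministic function $e_k(p)=\E f_k(Z_i(p))$ and the deviation
\[
 W_{jk}=\sup_p\sum_{i\in N_j}\bigl(f_k(Z_i(p))-e_k(p)\bigr)\ge0.
\]

We use two standard inequalities~\cite[Chapter~11]{BLM}. For independent random functions $U_i(p)$ and independent uniform signs $\sigma_i$, symmetrization gives $\E\sup_p\sum_i(U_i-\E U_i)\le2\E\sup_p\sum_i\sigma_iU_i$. Contraction says that composing every $U_i$ with a $B$-Lipschitz function vanishing at zero multiplies the last expectation by at most $B$. Hence
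\[
 \E W_{jk}\le\frac{2\lambda}{\eta}\,\E\sup_p\sum_{i\in N_j}\sigma_iZ_i(p)
 =\frac{2\lambda}{\eta}\,\E\max\{0,Y_1,\dots,Y_M\},
\]
where $Y_a=\sum_{i\in N_j}\sigma_i\one[i\in S_a]$. For $t=d^{-1/4}$, we have $\E e^{tY_a}=(1+\delta(\cosh t-1))^{n_0}\le e^{dt^2}$. By Jensen's inequality, the expected maximum is at most $(\ln(M+1)+dt^2)/t\le2d^{3/4}$. Let $W$ be the sum of $W_{jk}$ over all $j$ and all $k$ with $1/n<\lambda^k\le1$. Then
\[
 \E W=O(d^{3/4}\log^2n)=o(d).
\]

Now fix the sets $S_a$, and take a nonzero $z$ in the polytope of $\cF_0$ whose sales are balanced. There is a $p$ with $z_i\le Z_i(p)$ for all $i$. Choose the integer $s$ for which the least positive number $\lambda^jz_i$ lies in $[\lambda^s,\lambda^{s+1})$. By balance, each positive $z_i$ with $i\in N_j$ lies in $[\lambda^{s-j},\lambda^{s-j+1}/\alpha]$. Thus
\[
 z_i=f_{s-j}(z_i)\le f_{s-j}(Z_i(p))\qquad(i\in N_j).
\]
Levels with $s-j\ge1$ contribute nothing, since $Z_i(p)\le1$. Levels with $\lambda^{s-j}\le1/n$ contribute at most $\lambda/\alpha$ in total. The remaining levels have distinct indices $k=s-j$, so \eqref{eq:windows} yields
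\[
 \|z\|_1\le n_0\sum_{k\in\mathbb Z}e_k(p)+W+\frac\lambda\alpha
 \le d\Bigl(\frac{\kappa}{\ln\lambda}+3\Bigr)+W+\frac\lambda\alpha.
\]
The right side does not depend on $z$. Multiply by $\nu$ and take expectations.
\end{proof}

\subsection{The oracle does not reveal the planted sets}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Use a fixed tie-breaking rule for $\cF_0$. Let the oracle for $\cF_1$ return the same answer whenever that answer is still optimal.

Consider a query with revenues $c$ and weights $v'$ whose optimal value over $\cF_0$ is $\rho$. A set $T$ has a subset of value greater than $\rho$ exactly when
\[
 \sum_{i\in T}(c_i-\rho)^+v'_i>\rho.
\]
Similarly, a membership query for $S\notin\cF_0$ changes its answer only if some planted set $T$ satisfies $|T\cap S|>|S|-1$. In both cases, the answers differ only if the incidence vector of a planted set lies in a certain halfspace that contains none of $\one_{S_1},\dots,\one_{S_M}$.

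Halfspaces have VC dimension $n+1$, so they cut out at most $2^{(n+1)^2}$ subsets of $\{0,1\}^n$. By a union bound, except with probability $2^{(n+1)^2}e^{-\sqrt M}$, every halfspace missing all $\one_{S_a}$ contains a random set with probability at most $M^{-1/2}$.

Fix sets $S_a$ with this property, and fix the coins of an algorithm that makes at most $M^{1/4}$ queries. Its run on $\cF_0$ is now determined and is independent of the planted sets. The probability that any answer in this run changes under $\cF_1$ is at most $M^{1/4}\cdot n\cdot M^{-1/2}$. Overall, the two runs differ with probability $o(1/n)$.

When the runs agree, the output is feasible for $\cF_0$. In every case its revenue is at most $\nu n$. The expected revenue on $\cF_1$ is therefore at most $\E\,\OPT_0+o(\nu)$. By Lemmas~\ref{lem:planted} and~\ref{lem:unplanted}, the approximation ratio is at least
\[
 (1-o(1))\frac{L}{\kappa/\ln\lambda+3}=\frac{(1-2\eta-o(1))\ln n}{\kappa+3\ln(1+\eta)}.
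\]
For small enough $\eta$ and large $n$, this exceeds $(1-\varepsilon)(\ln n)/\kappa$. Since $M^{1/4}\ge\exp(n^{\eta/3})$ for large $n$, we may take $c=\eta/3$.
\end{proof}

\section{Resource constraints force a doubly logarithmic loss}\label{sec:hard}

The reduction has levels $j=1,\dots,J$. For a satisfiable formula, about a $1/j$ fraction of level $j$ can sell at rate one. For an unsatisfiable formula, level $j$ earns almost nothing at rates appreciably above $1/j$. Fix a small rational $\eta\in(0,1/4)$. All estimates below are for sufficiently large formulas.

\subsection{Label Cover and a set system}

A Label Cover instance has a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$.

\begin{lemma}[Label Cover hardness~\cite{MR,DS}]\label{lem:lc}
Let $\varphi$ be a 3SAT formula and $\ell=\lceil\log_2|\varphi|\rceil$. One can construct in polynomial time a biregular Label Cover instance with degrees $\ell^{O(1)}$ and $\log_2|\Sigma|\le\ell^\eta$ that has the following properties. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than an $\ell^{-7}$ fraction of the edges.
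\end{lemma}

\begin{proof}
For every soundness $\xi\ge1/\ell$, Moshkovitz and Raz~\cite{MR} give a biregular instance of polynomial size with degrees $\mathrm{poly}(1/\xi)$ and alphabet size $\exp(\mathrm{poly}(1/\xi))$, in time polynomial in its size and alphabet size. This form of their theorem is stated in~\cite[Theorem~2.3]{CHK}. Take $\xi=\ell^{-c}$, with $c>0$ so small that the logarithm of the alphabet size is at most $\ell^{\eta/2}$. By Dinur and Steurer~\cite[Corollary~1.3]{DS}, $k$-fold parallel repetition reduces the soundness to $(4\xi)^{k/4}$. Any constant $k>28/c$ suffices.
\end{proof}

Choose a prime $p\in[\ell^5,2\ell^5]$ and set
\[
 J=\lfloor\ell^{1-2\eta}\rfloor,\qquad \zeta=J^{-2},\qquad h=\lceil\ell^{1-\eta/2}\rceil.
\]
Let $\mu$ be the uniform measure on $\Omega=\mathbb F_p^3$. Assign to the labels $a\in\Sigma$ distinct polynomials $g_a$ over $\mathbb F_p$ of degree at most $\ell^\eta$. For $j\in[J]$, define
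\[
 S_{j,a}=\bigl\{(t_1,t_2,t_3)\in\Omega:\ t_2g_a(t_1)+t_3\in\{0,\dots,\lfloor p/j\rfloor-1\}\bigr\}.
\]
Its measure is $\delta_j=\lfloor p/j\rfloor/p\in[1/j-1/p,\,1/j]$.

\begin{lemma}[Short lists]\label{lem:list}
For every $j$ and $B\subseteq\Omega$, at most $2/\zeta^2$ labels $a$ satisfy $\mu(B\cap S_{j,a})>\delta_j\mu(B)+\zeta$.
\end{lemma}

\begin{proof}
Let $a\ne a'$. Conditioned on a value $t_1$ with $g_a(t_1)\ne g_{a'}(t_1)$, the events $S_{j,a}$ and $S_{j,a'}$ are independent, each with probability $\delta_j$. Their covariance is therefore at most $\ell^\eta/p\le\zeta^2/2$. Suppose that $k\ge1$ labels satisfy the inequality, and let $H$ be the sum of $\one_{S_{j,a}}-\delta_j$ over them. By Cauchy--Schwarz,
\[
 k^2\zeta^2\le(\E_\mu[\one_BH])^2\le\E_\mu H^2\le k+k^2\zeta^2/2.\qedhere
\]
\end{proof}

\subsection{The network}

The products are the triples $(j,v,\omega)\in[J]\times V\times\Omega$. Level $N_j$ contains the $n_0=|V|p^3$ products with first coordinate $j$. All revenues and MNL weights equal one. We write the resource constraints in the variables $y=2nx$. The first two kinds are
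\begin{equation}\label{eq:r12}
 y_i\le1\quad(i\in N),\qquad\qquad \sum_{i\in N_j}y_i\le\frac{n_0}{j}\quad(j\in[J]).
\end{equation}
A \emph{slot} at $u\in U$ is a pair $(e,\omega)$ with $e=(u,v)\in E$ and $\omega\in\Omega$. On level $j$, it names the product $(j,v,\omega)$. For each $j$, each $u$, and each sequence of $h$ slots $(e_k,\omega_k)$ at $u$ that name distinct products $i_1,\dots,i_h\in N_j$, add the resource
\begin{equation}\label{eq:r3}
 \sum_{k=1}^hy_{i_k}\le\max\Bigl\{1,\ \max_{a\in\Sigma}\bigl|\{k:\omega_k\in S_{j,\pi_{e_k}(a)}\}\bigr|\Bigr\}.
\end{equation}

All consumption coefficients are zero or one. Each $u$ has $\ell^{O(1)}$ slots, and $(\ell^{O(1)})^h=2^{o(\ell)}$. The construction thus takes polynomial time, and its number of resources satisfies
\begin{equation}\label{eq:size}
 n\le m\le|\varphi|^{O(1)},\qquad \ln\ln m\le\ln\ell+O(1).
\end{equation}
Any $y\in[0,1]^n$ is implemented by displaying $\{i\}$ with probability $y_i/n$ and displaying nothing otherwise. For every $K\ge1$, it follows that $2n\,\OPT$ is the maximum of $\|y\|_1$ over balanced vectors satisfying \eqref{eq:r12} and~\eqref{eq:r3}.

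\begin{lemma}[Completeness]\label{lem:complete}
If $\varphi$ is satisfiable, some feasible balanced $y$ has $\|y\|_1\ge n_0\ln J$.
\end{lemma}

\begin{proof}
Take labels $(a_u)$ and $(a_v)$ that satisfy every edge, and set $y_{(j,v,\omega)}=\one[\omega\in S_{j,a_v}]$. This vector is balanced and satisfies \eqref{eq:r12}. The left side of \eqref{eq:r3} equals the count on the right for $a=a_u$. Finally, $\|y\|_1/n_0=\sum_j\delta_j\ge\sum_j1/j-J/p\ge\ln J$.
\end{proof}

\subsection{Soundness}

\begin{lemma}[Soundness]\label{lem:sound}
If $\varphi$ is unsatisfiable, every feasible balanced $y$ satisfies
\[
 \frac{\|y\|_1}{n_0}\le\kappa+\ln\frac1{1-2\eta}+\frac{3}{\alpha\eta J}.
\]
\end{lemma}

\begin{proof}
Assume $y\ne0$, and let $s\le1$ be its least positive coordinate. Every positive coordinate lies in $[s,s/\alpha]$. Put $j_0=1/((1-2\eta)s)$. By \eqref{eq:r12}, the levels $j<j_0$ contribute to $\|y\|_1/n_0$ at most
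\[
 \sum_{j<j_0}\min\Bigl\{\frac s\alpha,\frac1j\Bigr\}
 \le\int_0^{j_0}\min\Bigl\{\frac s\alpha,\frac1t\Bigr\}dt
 =\kappa+\ln\frac1{1-2\eta}.
\]
It remains to show that each level $j$ with $j_0\le j\le J$ contributes at most $3\zeta/(\alpha\eta)$. For such a level,
\[
 \delta_j\le(1-2\eta)s,\qquad sh\ge h/J\ge\ell^{3\eta/2}.
\]
Let $B_v=\{\omega:y_{(j,v,\omega)}>0\}$. Write $\E_{e\mid u}$ for the average over edges $e=(u,v)$ at $u$, and put $\beta_u=\E_{e\mid u}\mu(B_v)$. By biregularity, the average $\beta$ of the $\beta_u$ is the fraction of $N_j$ with positive sales.

We claim that every $u$ has a label $a_u$ with
\begin{equation}\label{eq:local}
 \E_{e\mid u}\,\mu\bigl(B_v\cap S_{j,\pi_e(a_u)}\bigr)\ge(1-\eta)s\beta_u-\zeta.
\end{equation}
This is immediate if $\beta_u\le\zeta$. Otherwise, suppose that no label works. Draw $h$ slots at $u$ independently and uniformly among those with $\omega\in B_v$. There are $\beta_u\deg(u)p^3$ such slots, and at most $\deg(u)$ of them name any one product. Hence some product is repeated with probability at most $h^2/(\zeta p^3)=o(1)$.

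For a fixed label $a$, each draw satisfies $\omega_k\in S_{j,\pi_{e_k}(a)}$ with probability less than $(1-\eta)s$. By the Chernoff bound, at least $sh$ draws do so with probability at most $\exp(-\eta^2sh/2)$. As $|\Sigma|\le2^{\ell^\eta}$, these probabilities sum to $o(1)$ over all labels. Some sequence therefore names distinct products and has right side less than $sh$ in \eqref{eq:r3}. Its left side is at least $sh$. This contradiction proves \eqref{eq:local}.

Let $\mathcal L_v$ be the list of labels that Lemma~\ref{lem:list} gives for $B_v$. Label each $u$ by $a_u$, and label each $v$ by a uniformly random element of $\mathcal L_v$, or arbitrarily if the list is empty. An edge with $\pi_e(a_u)\in\mathcal L_v$ is satisfied with probability at least $\zeta^2/2$. By Lemma~\ref{lem:lc}, the fraction of such edges is at most $2\ell^{-7}/\zeta^2\le\zeta$. Every other edge has $\mu(B_v\cap S_{j,\pi_e(a_u)})\le\delta_j\mu(B_v)+\zeta$. Averaging \eqref{eq:local} over $u$ now gives
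\[
 (1-\eta)s\beta-\zeta\le\delta_j\beta+2\zeta\le(1-2\eta)s\beta+2\zeta.
\]
Thus $s\beta\le3\zeta/\eta$, and the level contributes at most $s\beta/\alpha\le3\zeta/(\alpha\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By \eqref{eq:size}, the ratio between the bounds in Lemmas~\ref{lem:complete} and~\ref{lem:sound} is at least
\[
 \frac{(1-2\eta-o(1))\ln\ln m}{\kappa-\ln(1-2\eta)+o(1)}.
\]
For small enough $\eta$ and large formulas, this exceeds $(1-\varepsilon/2)(\ln\ln m)/\kappa$. The revenue returned by a $(1-\varepsilon)(\ln\ln m)/\kappa$-approximation would therefore decide whether $\varphi$ is satisfiable.
\end{proof}

\section{Algorithms with exact feasibility}\label{sec:alg}

By Lemma~\ref{lem:poly}, it suffices to find a balanced point of $Q$ with the required revenue. For parts (a) and (b) of Theorem~\ref{thm:alg}, we solve a linear relaxation and treat its large and small coordinates separately.

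\subsection{A relaxation and its large coordinates}

Compute $\bar x_i=\max\{t:t\one_{\{i\}}\in Q\}$ for each product. If all these numbers vanish, return the empty display. Otherwise, for each positive $\tau\in\{\bar x_1,\dots,\bar x_n\}$, solve
\[
 \max\{r\cdot y:\ y\in Q,\quad y_i\le\tau/\alpha\text{ for all }i,\quad y_i=0\text{ whenever }\bar x_i<\tau\}.
\]
Keep the pair $(\tau,y)$ of largest value. Then
\begin{equation}\label{eq:relax}
 r\cdot y\ge\OPT.
\end{equation}
Indeed, let $x^\star$ be optimal, and let $i$ minimize $\bar x_i$ over its support. Since $x_i^\star\le\bar x_i$, balance gives $\max_jx_j^\star\le\bar x_i/\alpha$. Thus $x^\star$ is feasible for the program with $\tau=\bar x_i$.

For an integer $\Lambda\ge1$, write $y=y^{\rm hi}+y^{\rm lo}$, where $y^{\rm hi}$ keeps the coordinates that are at least $\tau/\Lambda$.

\begin{lemma}[Large coordinates]\label{lem:large}
One can find in polynomial time a balanced $x\in Q$ with $r\cdot y^{\rm hi}\le(2+(\ln\Lambda)/\kappa)\,r\cdot x$.
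\end{lemma}

\begin{proof}
Assume $y^{\rm hi}\ne0$. For $s>0$, define
\[
 x_i(s)=\min\{y_i^{\rm hi},s/\alpha\}\,\one[y_i^{\rm hi}\ge s].
\]
This vector is balanced and lies in $Q$. Its revenue $g(s)$ does not decrease when $s$ is raised to the least coordinate of $y^{\rm hi}$ that is at least $s$. We can therefore compute $G=\max_sg(s)$ by trying at most $n$ values.

Splitting the integral at $\alpha y_i^{\rm hi}$ gives $\int_0^\infty x_i(s)\,ds/s=\kappa y_i^{\rm hi}$. Moreover, $g(s)$ is proportional to $s$ for $s\le\alpha\tau/\Lambda$ and vanishes for $s>\tau/\alpha$. Hence
\[
 \kappa\,r\cdot y^{\rm hi}=\int_0^\infty g(s)\frac{ds}s\le G\Bigl(1+\ln\frac{\Lambda}{\alpha^2}\Bigr)\le G(2\kappa+\ln\Lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(a)]
Take $\Lambda=n$, and let $i$ have the highest revenue among products with $\bar x_i\ge\tau$. The balanced vector $\tau\one_{\{i\}}\in Q$ earns $\tau r_i\ge r\cdot y^{\rm lo}$. By \eqref{eq:relax}, the better of this vector and the one from Lemma~\ref{lem:large} has ratio $3+(\ln n)/\kappa$.
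\end{proof}

\subsection{Rounding the small coordinates}

\begin{lemma}[Small coordinates]\label{lem:small}
In the explicit model with $\Lambda=\lceil\log_2(4\Delta+4)\rceil$, one can find in deterministic polynomial time a balanced $x\in Q$ with $r\cdot y^{\rm lo}\le12\,r\cdot x$.
\end{lemma}

\begin{proof}
By \eqref{eq:explicit}, the inequalities
\[
 \sum_ix_i\le1,\qquad \sum_iC_{ki}x_i/b_k\le1,\qquad \sum_iD_{ki}x_i/v_i\le1
\]
hold on $Q$. Write each of them as a row $a\cdot x\le1$. Every product occurs in at most $\Delta+1$ rows. If $y_i>0$, then $\tau\one_{\{i\}}\in Q$, so $\tau\le v_i$ and $a_i\tau\le1$ for every row.

Choose $Y_i\in\{0,\tau/\Lambda\}$ independently with mean $y_i^{\rm lo}$, and define
\[
 \Pi_a=\prod_i(1+\Lambda a_iY_i),\qquad
 \Phi=\sum_ir_iY_i\Bigl(1-8^{-\Lambda}\sum_{a:a_i>0}\Pi_a\Bigr).
\]
Since $\Lambda a_iY_i\le1$ and $a\cdot y^{\rm lo}\le1$, independence gives $\E[Y_i\Pi_a]\le2e^\Lambda y_i^{\rm lo}$. Also $2(\Delta+1)(e/8)^\Lambda\le1/2$. Therefore $\E\Phi\ge r\cdot y^{\rm lo}/2$. Conditional expectations of $\Phi$ are explicit sums of products of rationals, so fixing the coordinates one at a time produces an outcome with $\Phi\ge r\cdot y^{\rm lo}/2$.

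Obtain $Y'$ by setting to zero each coordinate that occurs in a row with $a\cdot Y\ge3$. As $1+t\ge2^t$ on $[0,1]$, such a row has $\Pi_a\ge8^\Lambda$. Every deleted coordinate thus has a nonpositive term in $\Phi$, and $r\cdot Y'\ge\Phi$.

Put $x=Y'/6$. Its positive coordinates are equal, and $a\cdot x\le1/2$ for every row. In particular, $x_0\ge1/2$, the resource constraints hold, and $\sum_iD_{ki}x_i/v_i\le x_0$. Finally, $x_i\le v_i/6\le v_ix_0$. By \eqref{eq:explicit}, $x\in Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(b)]
Return the better of the vectors from Lemmas~\ref{lem:large} and~\ref{lem:small}. By \eqref{eq:relax}, its ratio is at most $14+(\ln\Lambda)/\kappa$.
\end{proof}

\subsection{Matroids}

A matroid polytope can have exponentially many facets, so part (b) need not apply. Submodularity lets us round all coordinates at one scale instead.

\begin{proof}[Proof of Theorem~\ref{thm:alg}(c)]
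We use the variables of Lemma~\ref{lem:tilt}. For each $\tau\in\{v_1,\dots,v_n\}$, discard the products with $v_i<\tau$ and put $t_i=\tau/v_i\le1$. Maximize $F((v_iz_i)_i)$ over $z\in P$ with $z_i\le t_i/\alpha$. This linear-fractional program is solvable in polynomial time. Let $(\tau,z)$ have the largest value $\rho$. Taking $\tau$ to be the least weight of an active product in an optimal policy shows that $\rho\ge\OPT$. With $c_i=(r_i-\rho)v_i$, we have $c\cdot z=\rho$.

Start from $z'=0$, and process the products with $c_i>0$ in nonincreasing order of $c_i$. Define the slack $\sigma(S)=2\rk(S)-z'(S)$, where $z'(S)=\sum_{i\in S}z'_i$. At product $i$, use submodular minimization to find a set $S_i\ni i$ of least slack $s_i$. We may assume that $S_i$ contains only $i$ and earlier products. Set $z'_i=\min\{s_i,t_i/\alpha\}$ if $s_i\ge t_i$, and leave $z'_i=0$ otherwise. Slacks stay nonnegative, so $z'/2\in P$. If $z'_i<t_i/\alpha$, then the final slack of $S_i$ is at most one.

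Fix a prefix $A$ of the order. Let $B=\{i\in A:z'_i<t_i/\alpha\}$, let $I$ be a basis of $B$, and put $T=\bigcup_{i\in I}S_i\subseteq A$. The final slack is nonnegative and submodular, hence subadditive. Thus $\sigma(T)\le|I|\le\rk(T)$. Since $T$ spans $B$,
\[
 z'(T\cup B)\ge z'(T)\ge\rk(T)=\rk(T\cup B)\ge z(T\cup B).
\]
On the rest of $A$, we have $z'_i=t_i/\alpha\ge z_i$. So $z'(A)\ge z(A)$ for every prefix, and summation by parts gives $c\cdot z'\ge c^+\cdot z\ge\rho$.

This means that $w'=(v_iz'_i)_i$ has $F(w')\ge\rho$. Its positive coordinates lie in $[\tau,\tau/\alpha]$. The vector $w'/2$ is therefore balanced and attainable, and $F(w'/2)\ge F(w')/2\ge\OPT/2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The approximation schemes known for balanced market share do not extend to general constraints. For fixed $\alpha$, balance costs a factor $(1+o(1))(\ln n)/\kappa$ when an arbitrary display family is accessed through an exact oracle. Under MNL with $m$ shared resources, it costs $(1+o(1))(\ln\ln m)/\kappa$ unless $\mathrm P=\mathrm{NP}$. In both cases the threshold is the logarithmic width of the range of relevant sales levels, divided by the width $\kappa$ that one balanced vector captures.

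Two questions remain. Our NP-hardness proof uses resource constraints, and our lower bound for display constraints concerns queries. We do not know whether display constraints alone give superconstant NP-hardness for a family that has a polynomial-time assortment algorithm. We also do not know whether the ratio $2$ for matroids can be improved.

\end{document}
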